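# Faster One-to-All Approximation of Time-Dependent Shortest Paths in FIFO Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a deterministic algorithm that approximates, within a factor $1+\varepsilon$, the shortest-travel-time functions from one origin to all vertices of a strictly FIFO network with periodic, continuous, piecewise linear delays and positive travel times. Up to a factor logarithmic in the numerical parameters, it costs as much as $\varepsilon^{-1/2}$ runs of Dijkstra's algorithm per interval of concavity, where earlier bounds have $\varepsilon^{-1}$. If all shortest-travel-time slopes are bounded by a known constant, the algorithm is also output-sensitive, and over a wide range of parameters its worst-case running time is optimal up to the logarithmic overhead of Dijkstra's algorithm.

*Key words and phrases.* Time-dependent shortest paths, FIFO property, piecewise linear approximation, output-sensitive algorithms.

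## 1. Introduction

The time needed to cross a road segment depends on when one enters it. The distance between two points of a road network is therefore a function of the departure time, and route planners and distance oracles precompute such functions from selected origins to all destinations. In a FIFO network, one run of Dijkstra's algorithm, called a *probe*, gives all the values for one departure time [4]. The functions themselves can have $n^{\Omega(\log n)}$ pieces [5], so one stores approximations.

Algorithms for a single destination were given in [3, 5, 12]. Kontogiannis and Zaroliagis [9, 10] treat all destinations together. They split the period into intervals on which all the functions are concave, and bisect each interval. Their bound is $1/\varepsilon$ probes per interval, times two logarithmic factors. The later method of [8] avoids concavity, and also uses a number of probes proportional to $1/\varepsilon$.

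One concave function with bounded slopes on a bounded interval can be approximated from $O(\varepsilon^{-1/2})$ samples [13]. However, different destinations need samples at different times. We show that a deterministic method that learns the delays only through probes may need $\Omega(1/\varepsilon)$ of them.

Our algorithm gets below this barrier. Once the function of a vertex is nearly affine on an interval, we replace it by a chord and exclude the vertex from all further searches in that interval. We obtain the following results, stated precisely in Theorem 3.1.

- For arbitrary slopes, the cost per interval is that of $\varepsilon^{-1/2}$ probes, times one logarithmic factor.
- When the shortest-travel-time slopes between all pairs are bounded by a known constant, as in [8, 10], the per-interval bound of [9, 10] is replaced by its square root plus a logarithmic term. A lower bound on the output size matches this in a wide parameter range.
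- Under the same assumption, the number of searches that involve a vertex is within a factor $O(\log(2/\varepsilon))$ of the size of its smallest approximation, apart from an overhead that is polylogarithmic per interval.

Removing settled vertices during a recursion on time is an idea from offline incremental shortest paths, due to McCauley et al. [11]; see also the independent work of Górkiewicz and Karczmarz [6]. There the distances are monotone in time, vertices are frozen at constants, and the cost is linear in $1/\varepsilon$. Here the travel times are not monotone, and an error at one vertex can be amplified by the arcs that follow it. Our main technical step is to show that freezing at chords preserves concavity throughout the network, and that the amplification can be controlled even without a bound on the slopes.

### 1.1. Notation

Let $G=(V,A)$ be a directed graph with $n\ge2$ vertices and $m$ arcs. Each arc $a$ has a nonnegative, continuous, piecewise linear (pwl) delay $D[a]:\mathbb R\to\mathbb R_{\ge0}$ of period $T$. We assume the *strict FIFO property*: $Arr[a](t)=t+D[a](t)$ is strictly increasing.

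Let $K$ be the total number of pieces of the delays in one period, and $K_{\max}$ the largest number on one arc. A breakpoint at which the slope increases is *concavity-spoiling* [9]. Their total number in one period is $K^*$.

We write $Arr[u,w](t)$ for the earliest arrival at $w$ when leaving $u$ at time $t$, with value $+\infty$ if there is no path. Fix an origin $o$ that reaches every vertex, and put
$$E_v(t)=Arr[o,v](t),\qquad D_v(t)=E_v(t)-t,\qquad D_{\min}=\min_{v\ne o}\min_t D_v(t).$$
We assume $D_{\min}>0$ and $0<\varepsilon\le1$. Vectors such as $E(t)=(E_v(t))_{v\in V}$ are compared coordinatewise. An interval $J$ has length $|J|$ and endpoint set $\partial J$. The *chord* of a function over $J$ is the affine function that agrees with it on $\partial J$. The symbol $\log$ denotes the binary logarithm.

Arithmetic on reals, including reduction modulo $T$, has unit cost. Define
$$\pi_v=(1+\log K_{\max})\,\mathrm{indeg}(v)+\log n,\qquad P=\sum_{v\in V}\pi_v .$$
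A *forward probe* computes $E(t)$ for one $t$. A *backward probe* computes the latest departure times that reach a given vertex by a given time. Each takes $O(P)$ time with the time-dependent version of Dijkstra's algorithm [4, 9].

## 2. FIFO Property, Potentials and Concavity

Call $x\in\mathbb R^V$ a *potential* if $x_v\le Arr[uv](x_u)$ for every arc $uv$. This is the usual dual description of shortest paths.

**Proposition 2.1.**

1. *Constant vectors are potentials, and so is the coordinatewise maximum of two potentials.*
2. *Every potential satisfies $x_w\le Arr[u,w](x_u)$ for all $u,w$.*
3. *Given $Z\ni o$ and reals $(\ell_u)_{u\in Z}$, the vector $y_w=\min_{u\in Z}Arr[u,w](\ell_u)$ is the greatest potential with $y_u\le\ell_u$ for all $u\in Z$.*

*Proof.* Part 1 holds because delays are nonnegative and arc-arrival functions are increasing. Part 2 follows by induction along a path. In part 3, extending an optimal path by one arc shows that $y$ is a potential, and the empty path gives $y_u\le\ell_u$. Maximality follows from part 2 and the FIFO property. □

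We split the period as in [5, 9]. Let $\theta$ be a concavity-spoiling breakpoint of an arc $uv$. Since $E_u(T)=E_u(0)+T$, exactly one translate of $\theta$ by a multiple of $T$ lies in $(E_u(0),E_u(T)]$. A backward probe finds its preimage under $E_u$. These preimages cut $[0,T]$ into at most $K^*+1$ closed intervals, which we call *cells*. Finding and sorting them takes $O(K+(K^*+1)P)$ time.

**Proposition 2.2.** *For a cell $[t_s,t_f]$, the potentials $x$ with $E(t_s)\le x\le E(t_f)$ form a convex set.*

*Proof.* By construction, $Arr[uv]$ is concave on $[E_u(t_s),E_u(t_f)]$. Each constraint $x_v\le Arr[uv](x_u)$ therefore defines a convex subset of the box. □

Let $\varphi$ be concave and pwl on $J=[t_1,t_2]$. Denote by $\mu(\theta)\ge0$ the drop of its slope at an interior point $\theta$, and by $\mu(J)$ the sum of these drops. Define
$$\mathrm{gap}(\varphi,J)=\varphi\Big(\frac{t_1+t_2}2\Big)-\frac{\varphi(t_1)+\varphi(t_2)}2 .$$

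**Proposition 2.3.** *If $\chi$ is the chord of $\varphi$ over $J$, then*
$$\varphi(t)-\chi(t)=\sum_\theta\mu(\theta)\,\frac{(\min\{\theta,t\}-t_1)(t_2-\max\{\theta,t\})}{|J|},\tag{1}$$
$$\mathrm{gap}(\varphi,J)=\frac12\sum_\theta\mu(\theta)\,\mathrm{dist}(\theta,\partial J)\le\frac{|J|\,\mu(J)}4 .\tag{2}$$
*On either half of $J$, the function $\varphi$ exceeds its chord over that half by at most $2\,\mathrm{gap}(\varphi,J)$.*

*Proof.* The two sides of (1) vanish on $\partial J$ and have the same slope drops. Evaluating at the midpoint gives (2). Each term of (1) is at most $\mu(\theta)\,\mathrm{dist}(\theta,\partial J)$, so $\varphi-\chi\le2\,\mathrm{gap}(\varphi,J)$. On each half, the chord over that half lies above $\chi$. □

## 3. Succinct Approximations of Shortest-Travel-Time Functions

We study the single-origin approximation problem of [9].

**Definition 3.1.** Single-Origin Time-Dependent Delay Approximation (SOTDDA)

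| | |
|---|---|
| INPUT: | A network and an origin $o$ as in Section 1.1, and $\varepsilon\in(0,1]$. |
| GOAL: | For each $v$, an explicit continuous pwl function $\overline D_v$ with $D_v\le\overline D_v\le(1+\varepsilon)D_v$ on $[0,T]$. |

Let $\mathrm{OPT}_v(\varepsilon)$ be the least number of pieces of such a function. Two of our three time bounds use the upper bound on slopes that is assumed in [8, 10].

**Assumption 3.1.** *A number $\Gamma=1+\Lambda_{\max}<\infty$ is given such that $Arr[u,w]$ has slopes at most $\Gamma$ whenever $u$ reaches $w$.*

If no such number is supplied, we set $\Gamma=\infty$ and $1/\Gamma=0$. Let $\Gamma_o$ be the largest slope of any $E_v$; the algorithm need not know it. Our bounds involve
$$N_\varepsilon=\log\Big(2+\frac{T\,\Gamma_o}{\varepsilon(K^*+1)D_{\min}}\Big),\quad N=\log\Big(1+\frac{T\,\Gamma^2}{(K^*+1)D_{\min}}\Big),\quad \rho=\log\Big(2\Gamma\max_{v\neq o}\frac{\max_tD_v(t)}{\min_tD_v(t)}\Big).$$

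**Theorem 3.1.** *A deterministic algorithm solves SOTDDA so that each $\overline D_v$ has at most*
$$\mathrm{OPT}_v(\varepsilon/2)\le3\,(\mathrm{OPT}_v(\varepsilon)+K^*)$$
*pieces. It runs in time $O(K+\sum_v\pi_vc_v)$, where:*

*(a) for arbitrary slopes,*
$$c_v=O\big((K^*+1)\,N_\varepsilon/\sqrt\varepsilon\big);$$

*(b) under Assumption 3.1, also*
$$c_v=O\Big((K^*+1)\big(1+N+\sqrt{N\rho/\varepsilon}\,\big)\Big);$$

*(c) under Assumption 3.1, also*
$$c_v=O\Big(\sqrt\Gamma\,\log(2/\varepsilon)\,\big(\mathrm{OPT}_v(\varepsilon)+(K^*+1)(1+N)\big)\Big).$$

### 3.1. Comparison with Earlier Techniques

Since $\sum_v\pi_v=P$, the bounds (a) and (b) can be read as numbers of probes. For this comparison, let $\Gamma$ be constant and let the ratio inside $\rho$ be at least 2.

The bisection method of [9, Eq. (27)] and [10] has the bound
$$O\Big((K^*+1)\,\frac\rho\varepsilon\,\log\frac{T\Gamma}{\varepsilon D_{\min}}\Big)$$
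on the number of probes. Per cell, the term $\sqrt{N\rho/\varepsilon}$ is at most of the order of the square root of this bound. For arbitrary slopes, [9, Section 5.2.2] gives a progress estimate per sample but no total bound.

For a single destination, Omran and Sack [12] use $O\big(K(\rho/\varepsilon+\log\frac{T}{K\varepsilon D_{\min}})\big)$ probes, which is still linear in $1/\varepsilon$.

The trapezoidal method [8] serves all destinations with $O(1+M)$ probes, where $M=T/(\varepsilon D_{\min})$, regardless of $K^*$. Because $\log(1+x)=O(\min\{x,\sqrt x\})$, bound (b) is $O\big(K^*+1+\sqrt{(K^*+1)\rho M}\big)$. This is smaller whenever $(K^*+1)\rho=o(M)$. For larger $K^*$ the trapezoidal method can be faster, and we claim no improvement over it there.

## 4. How to Probe a Partially Frozen Network

Fix a cell $C=[t_s,t_f]$. For $t\in C$ put
$$p_v(t)=\max\{t,\;E_v(t_s)\}.$$
By Proposition 2.1, $p(t)$ is a potential. It satisfies $E(t_s)\le p(t)\le E(t)$, and each $p_v$ is a convex function of $t$.

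**Definition 4.1.** A *state* on an interval $J\subseteq C$ consists of a set $Z\ni o$ of *frozen* vertices and affine functions $(\ell_u)_{u\in Z}$, with $\ell_o(t)=t$, such that the *labels*
$$F_w(t)=\min_{u\in Z}Arr[u,w](\ell_u(t))\qquad(w\in V)$$
satisfy $F(t)\ge p(t)$ and $F_u(t)=\ell_u(t)$ for all $t\in J$ and $u\in Z$. The vertices outside $Z$ are *active*.

The choice $Z=\{o\}$ is a state with $F=E$. In every state $p(t)\le F(t)\le E(t)$, so $F(t)$ belongs to the convex set of Proposition 2.2.

**Proposition 4.1.** *In a state, every $F_v$ is concave and pwl on $J$. Given $t\in J$, the list of active vertices and constant-time access to the $\ell_u$, all active labels at $t$ can be computed in $O(\sum_{v\notin Z}\pi_v)$ time.*

*Proof.* Each label is a minimum over finitely many simple paths, so it is pwl. Let $\chi$ be the vector of chords of $F$ over a subinterval, and let $t$ lie in that subinterval. By Proposition 2.2, $\chi(t)$ is a potential. It equals $\ell_u(t)$ at each $u\in Z$. Hence $\chi(t)\le F(t)$ by Proposition 2.1(3), which proves concavity.

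Consider a path attaining $F_w(t)$ for an active $w$, and let $u$ be its last frozen vertex. The path reaches $u$ no earlier than $F_u(t)=\ell_u(t)$, so we may start it at $u$ at time $\ell_u(t)$ instead. It therefore suffices to run Dijkstra's algorithm on the subgraph induced by the active vertices, with initial keys
$$\min\{Arr[uv](\ell_u(t)):uv\in A,\ u\in Z\}.$$
Both the subgraph and the keys are obtained by scanning the arcs that enter active vertices. □

In particular, each $D_v$ is concave on each cell. The next proposition shows that any number of vertices can be frozen together at the price of a single factor $1-\eta$.

**Proposition 4.2.** *Take a state on $J$, a subinterval $J'$ and a set $Y$ of active vertices. For $u\in Y$, let $\ell_u$ be the chord of $F_u$ over $J'$.*

1. *Freezing $Z\cup Y$ gives a state on $J'$. Its labels satisfy $F'\le F$, with equality on $\partial J'$.*
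2. *Let $t\in J'$ and $\eta\in[0,1]$. Suppose that every $u\in Y$ satisfies*
$$F_u(t)-\ell_u(t)\le\eta\,(F_u(t)-p_u(t))\tag{3}$$
*or, with $\Gamma<\infty$,*
$$F_u(t)-\ell_u(t)\le\eta\,(\ell_u(t)-t)/\Gamma .\tag{4}$$
*Then $F'_w(t)-t\ge(1-\eta)(F_w(t)-t)$ for every $w\in V$.*

*Proof.* Let $\chi$ be the vector of chords of $F$ over $J'$. For $t\in J'$ it is a potential, and it agrees with $\ell$ on $Z\cup Y$. Thus $\chi\le F'$. Also $F'\le F$, since the minimum defining $F'$ has more terms. This gives equality on $\partial J'$, and $\ell_u=\chi_u\le F'_u\le\ell_u$ for frozen $u$. Finally, $p$ is convex and $p\le\chi$ on $\partial J'$, so $p\le\chi\le F'$ on $J'$. This proves part 1.

For part 2, put $y=F(t)$. Fix $u\in Z\cup Y$ that reaches $w$, and let $z=Arr[u,w](\ell_u(t))$. We must show $z-t\ge(1-\eta)(y_w-t)$. If $u\in Z$, then $z\ge y_w$ and we are done.

CASE A: $u$ satisfies (3). By Proposition 2.2, $x=(1-\eta)y+\eta\,p(t)$ is a potential. Inequality (3) says that $x_u\le\ell_u(t)$. Therefore
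$$z\ge Arr[u,w](x_u)\ge x_w\ge(1-\eta)y_w+\eta t .$$

CASE B: $u$ satisfies (4). Since $y$ is a potential and $z\ge\ell_u(t)$,
$$y_w\le Arr[u,w](y_u)\le z+\Gamma\,(y_u-\ell_u(t))\le z+\eta(z-t).$$
Hence $z-t\ge(y_w-t)/(1+\eta)\ge(1-\eta)(y_w-t)$. □

## 5. Approximating Shortest Travel Times from One Origin

### 5.1. Description of the Algorithm

Put $\delta=\varepsilon/60$ and $h=\lceil\log(2/\delta)\rceil$. Compute the cells and probe their endpoints. By concavity, this determines $D_{\min}$. Phases 1 and 2 are then run on each cell $C=[t_s,t_f]$.

**Phase 1: choosing the roots.** Let $r_k=2^{-k}|C|$. Try $k=1,2,\dots$, and stop at the first value $k=s$ for which one of the following holds:

- (i) $r_k\le D_{\min}/\Gamma^2$;
- (ii) $2\,\mathrm{gap}(E_v,J)\le\delta\min_{t\in\partial J}D_v(t)$ for every $v$ and for both *end intervals* $J=[t_s,t_s+r_k]$ and $J=[t_f-r_k,t_f]$.

This takes $O(s)$ forward probes. The intervals
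$$[t_s+r_{k+1},\,t_s+r_k]\quad\text{and}\quad[t_f-r_k,\,t_f-r_{k+1}],\qquad1\le k<s,$$
are the *inner roots*. If (ii) holds at $k=s$, record the chords of each $E_v$ over the halves of the two end intervals; these intervals need no further work. Otherwise the two end intervals become *outer roots*. There are at most $2s$ roots, and outer roots occur only when $\Gamma<\infty$.

**Phase 2: bisection with freezing.** Set
$$\nu=\frac{|C|\,\Gamma^2}{D_{\min}},\qquad\rho_C=\min\left\{s,\ \nu,\ \left\lceil\log\Big(2\Gamma\max_{v\ne o}\frac{D_v((t_s+t_f)/2)}{\min\{D_v(t_s),D_v(t_f)\}}\Big)\right\rceil\right\}.$$
Let $j^*$ be the least integer $j\ge0$ with $4^j\ge\rho_C/(s\varepsilon)$. Since $\rho_C\le s$, we have $j^*<h$. The tolerances are
$$\eta_j=\begin{cases}\delta/h,&0\le j<j^*,\\ \delta/h+\delta\,(3/4)^{j-j^*},&j^*\le j<h,\\ \delta,&j=h,\end{cases}\qquad\text{so that}\quad\sum_{j=0}^h\eta_j\le6\delta=\frac\varepsilon{10}.\tag{5}$$

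Each root is a *node* of level 0, with the state $Z=\{o\}$. A node $J$ of level $j$, whose active labels are known on $\partial J$, is processed as follows.

1. Compute the active labels at the midpoint of $J$, by Proposition 4.1.
2. For each active $v$ let
$$\omega_v(J)=\max\Big\{\min_{t\in\partial J}\frac{F_v(t)-t}\Gamma,\ \min_{t\in\partial J}\big(F_v(t)-p_v(t)\big)\Big\}.$$
Say that $v$ *passes* if $2\,\mathrm{gap}(F_v,J)\le\eta_j\,\omega_v(J)$, and that it *fails* otherwise. Let $Y$ be the set of passing vertices. If $j=h$, let $Y$ be the set of all active vertices.
3. On each half $J'$ of $J$, freeze $Y$ as in Proposition 4.2 and record the new chords. If an active vertex remains, process $J'$ as a node of level $j+1$. Its labels on $\partial J'$ are known, because freezing does not change them.

**Phase 3: compression.** For $v\ne o$, the recorded chords form a function $L_v$ on $[0,T]$. Put $\underline D_v(t)=L_v(t)-t$. Output a continuous pwl function with the fewest pieces between $(1+\varepsilon/8)\underline D_v$ and $(1+\varepsilon)\underline D_v$. For the origin, output 0.

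Phase 3 uses the algorithm of Imai and Iri [7], in the relative-error form employed in [2]: *given a positive continuous pwl function $f$ with $k$ pieces on a compact interval, and constants $0<c<c'$, a continuous pwl function between $cf$ and $c'f$ with the fewest pieces can be found in $O(k)$ time.* Only the bound on the number of output pieces needs this result, since $(1+\varepsilon/8)\underline D_v$ is itself a valid output.

### 5.2. Correctness

Fix a cell $C$ and a vertex $v\ne o$. The tests for $v$ are made in different states, but they can all be read off one concave function.

**Proposition 5.1.** *The function $L_v$ is continuous and concave on $C$, satisfies $p_v\le L_v\le E_v$, and equals $E_v$ on $\partial C$. At the endpoints and the midpoint of every node, it equals the label of $v$ in that node.*

*Proof.* Start with the function $E_v$ on $C$. Whenever step 3 creates a state on $J'$, replace the function on $J'$ by the new label of $v$. Do the same with the chords recorded in Phase 1. The final function is $L_v$.

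By Propositions 4.1 and 4.2, each replacement inserts a concave function that lies between $p_v$ and the old function, and agrees with the old function on $\partial J'$. At the left end of $J'$ the right derivative cannot increase, and at the right end the left derivative cannot decrease. Concavity on $C$ is therefore preserved. Once a node is reached, no later replacement contains its endpoints or its midpoint in its interior, so these three values remain unchanged. □

From now on $\mu$ denotes the slope drops of $L_v$. For a root $R$ define
$$\omega_R=\max\Big\{\min_R\underline D_v/\Gamma,\ \min_R\,(L_v-p_v)\Big\},\qquad\sigma_R=\frac{|R|\,\mu(R)}{\omega_R}.$$

**Proposition 5.2.** *Every root $R$ satisfies $\omega_R>0$, $\sigma_R\le4$ and $\max_R\underline D_v\le2\min_R\underline D_v$. The sum of $\sigma_R$ over the roots of $C$ is $O(\rho_C)$.*

*Proof.* The function $q=L_v-p_v$ is concave, and $0\le q\le\underline D_v$. Strict FIFO and $D_{\min}>0$ give $q(t_f)>0$. Hence $q$ is positive in the interior of $C$.

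*Inner roots.* An inner root $R$ is at distance at least $|R|$ from both ends of $C$. Any nonnegative concave function on $C$ therefore varies by a factor of at most 2 on $R$. This applies to $q$ and to $\underline D_v$.

We treat the left half of $C$; the argument for the right half is its mirror image. Let $t_m$ be the midpoint of $C$, and put
$$B(t)=\sum_{t_s<\theta\le t}\mu(\theta)(\theta-t_s).$$
The slope drops of $q$ are at least those of $L_v$, and its chord over $C$ is nonnegative. So (1) gives $B(t)\le2q(t)$ for $t\le t_m$. For an inner root $R=[t_1,t_2]$ we have $t_1-t_s=|R|$, and thus
$$|R|\,\mu(R)\le B(t_2)-B(t_1)\le B(t_2)\le2q(t_2)\le4\omega_R.\tag{6}$$
If $\Gamma=\infty$, all roots are inner and $\rho_C=s$, so the proof is complete.

*Finite $\Gamma$.* The function $L_v$ is concave, lies below $E_v$, and agrees with it on $\partial C$. Its slopes therefore lie in $[0,\Gamma]$. By concavity, $\underline D_v\ge d$, where $d=\min\{D_v(t_s),D_v(t_f)\}\ge D_{\min}$. Consequently every root has
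$$\omega_R\ge\omega_0:=d/\Gamma\qquad\text{and}\qquad\sigma_R\le|R|\,\Gamma^2/D_{\min}.$$
On an outer root, condition (i) gives $\sigma_R\le1$, and $\underline D_v$ varies by at most $\Gamma|R|\le D_{\min}$. This proves the claims about single roots. It also shows $\sum_R\sigma_R\le\min\{8s,\nu\}$.

It remains to compare the sum with the third term in $\rho_C$. By (6), $\omega_0+B(t_2)\le5\omega_R$, and so
$$\sigma_R\le5\,\frac{B(t_2)-B(t_1)}{\omega_0+B(t_2)}\le5\ln\frac{\omega_0+B(t_2)}{\omega_0+B(t_1)}.$$
Over the inner roots of one half, these terms telescope to at most $5\ln(1+2\Gamma D_v(t_m)/d)$. The outer roots add at most 2, and the third term in $\rho_C$ is at least 1. □

Let $v$ be active in a node $J\subseteq R$ of level $j$. Proposition 5.1 gives $\omega_v(J)\ge\omega_R$ and $\mathrm{gap}(F_v,J)=\mathrm{gap}(L_v,J)$. By (2),
$$\frac{2\,\mathrm{gap}(F_v,J)}{\omega_v(J)}\le2^{-j-1}\,\frac{|R|\,\mu(J)}{\omega_R}.\tag{7}$$
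For $j=h$ this is at most $2^{1-h}\le\delta$. So every vertex that is active at level $h$ passes, and no vertex is ever frozen without passing.

**Proposition 5.3.** *We have $\underline D_v\le D_v\le(1+\varepsilon/8)\underline D_v$ on $[0,T]$. Hence the output solves SOTDDA.*

*Proof.* The first inequality is part of Proposition 5.1. On end intervals settled in Phase 1, the second follows from (ii), Proposition 2.3 and the concavity of $D_v$.

Now let $u$ pass in a node $J$ of level $j$, and let $t$ lie in a half of $J$. By Proposition 2.3, $F_u(t)-\ell_u(t)\le\eta_j\omega_u(J)$. The concave function $F_u-p_u$ is at least its minimum on $\partial J$. Also, $\ell_u$ lies above the chord of $F_u$ over $J$, so
$$\ell_u(t)-t\ge\min_{t'\in\partial J}(F_u(t')-t').$$
Thus (3) or (4) holds with $\eta=\eta_j$.

Apply Proposition 4.2 along a chain of nodes containing $t$. By (5),
$$\underline D_v(t)\ge D_v(t)\prod_{j=0}^h(1-\eta_j)\ge\Big(1-\frac\varepsilon{10}\Big)D_v(t)\ge\frac{D_v(t)}{1+\varepsilon/8}.\qquad\square$$

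### 5.3. Time and Space Complexity

Run the recursion depth first, from left to right, and keep the current functions $\ell_u$ in one array. A node then costs $O(\pi_v)$ for each active $v$ and nothing for the other vertices. The chords of each vertex are recorded in sorted order.

A vertex is active only in the roots and in the two children of each node where it fails. Let $f_v(C)$ be the number of its failures in $C$, and write $s_C$ for the value of $s$ in $C$. The total time, including Phase 3, is $O(K+\sum_v\pi_vc_v)$ with
$$c_v=K^*+\sum_C\big(s_C+f_v(C)\big).\tag{8}$$

**Proposition 5.4.** $f_v(C)=O\big(s_C+\sqrt{s_C\rho_C/\varepsilon}\,\big)$.

*Proof.* There are at most $2s_C2^{j^*}$ nodes of level below $j^*$. By (7), a failure at level $j$ requires $|R|\mu(J)/\omega_R>2^{j+1}\eta_j$. The nodes of one level have disjoint interiors, so the left-hand sides sum to at most $\sum_R\sigma_R=O(\rho_C)$. Therefore
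$$f_v(C)=O\Big(s_C2^{j^*}+\sum_{j\ge j^*}\frac{\rho_C}{2^j\,\delta\,(3/4)^{j-j^*}}\Big)=O\Big(s_C2^{j^*}+\frac{\rho_C}{\varepsilon\,2^{j^*}}\Big).$$
The claim follows because $\sqrt{\rho_C/(s_C\varepsilon)}\le2^{j^*}\le1+2\sqrt{\rho_C/(s_C\varepsilon)}$. □

#### 5.3.1. Arbitrary Slopes

By (2), condition (ii) holds as soon as $r_k\le2\delta D_{\min}/\Gamma_o$. Hence
$$s_C=O\Big(\log\Big(2+\frac{|C|\,\Gamma_o}{\varepsilon D_{\min}}\Big)\Big).$$
There are at most $K^*+1$ cells, of total length $T$. Concavity of the logarithm gives $\sum_Cs_C=O((K^*+1)N_\varepsilon)$. Since $\rho_C\le s_C$, Proposition 5.4 and (8) prove Theorem 3.1(a).

#### 5.3.2. Bounded Slopes

Put $N_C=\log(1+\nu)$. Condition (i) gives $s_C\le1+N_C$.

If $\nu\ge1$, then $s_C\le2N_C$ and $\rho_C\le\lceil\rho\rceil$. If $\nu<1$, then $s_C=1$ and $\rho_C\le\nu\le N_C$. Since $\rho\ge1$, in both cases $s_C\rho_C=O(N_C\rho)$.

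By concavity, $\sum_CN_C\le(K^*+1)N$ and $\sum_C\sqrt{N_C}\le(K^*+1)\sqrt N$. Proposition 5.4 and (8) now prove Theorem 3.1(b). We also record that
$$\sum_Cs_C\le(K^*+1)(1+N).\tag{9}$$

#### 5.3.3. Charging the Work to an Optimal Approximation

Let $\varphi^*$ be a solution for $v$ with $\mathrm{OPT}_v(\varepsilon)$ pieces.

**Proposition 5.5.** *Under Assumption 3.1, let $I$ be a subinterval of a root $R$ on which $\varphi^*$ is affine. Then $v$ fails in $O(h\sqrt\Gamma)$ nodes contained in $I$.*

*Proof.* Put $d_R=\min_R\underline D_v$. By Propositions 5.2 and 5.3, on $R$ we have
$$0\le\varphi^*-\underline D_v\le\big((1+\varepsilon)(1+\varepsilon/8)-1\big)\,2d_R\le3\varepsilon d_R .$$
Hence $\mathrm{gap}(L_v,I)\le3\varepsilon d_R$. On the other hand, a failure in $J$ implies $\mathrm{gap}(L_v,J)>\delta d_R/(2h\Gamma)$.

Call a node $J\subseteq I$ *central* if $\mathrm{dist}(J,\partial I)\ge\sqrt\Gamma\,|J|$. Each level has at most $2(\sqrt\Gamma+1)$ nodes in $I$ that are not central, which gives $O(h\sqrt\Gamma)$ in total.

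The central nodes containing a given point $\theta$ in their interiors have distinct levels. Each has length at most $\mathrm{dist}(\theta,\partial I)/\sqrt\Gamma$, so their lengths sum to at most twice this quantity. Using both parts of (2),
$$\sum_{J\text{ central}}\mathrm{gap}(L_v,J)\le\frac14\sum_{\theta\in I\setminus\partial I}\mu(\theta)\,\frac{2\,\mathrm{dist}(\theta,\partial I)}{\sqrt\Gamma}=\frac{\mathrm{gap}(L_v,I)}{\sqrt\Gamma}\le\frac{3\varepsilon d_R}{\sqrt\Gamma}.$$
So $v$ fails in at most $6(\varepsilon/\delta)h\sqrt\Gamma=360\,h\sqrt\Gamma$ central nodes. □

The breakpoints of $\varphi^*$ cut the roots into at most $\mathrm{OPT}_v(\varepsilon)+2\sum_Cs_C$ intervals $I$. A node contained in none of them has a breakpoint of $\varphi^*$ in its interior. There are at most $(h+1)\mathrm{OPT}_v(\varepsilon)$ such nodes. Together with Proposition 5.5, (8) and (9), this proves Theorem 3.1(c).

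#### 5.3.4. Number of Pieces in the Output

**Proposition 5.6.** *The function $\overline D_v$ has at most $\mathrm{OPT}_v(\varepsilon/2)\le3(\mathrm{OPT}_v(\varepsilon)+K^*)$ pieces.*

*Proof.* Suppose $D_v\le\varphi\le(1+\varepsilon/2)D_v$. By Proposition 5.3 and the inequality $(1+\varepsilon/8)^2(1+\varepsilon/2)\le1+\varepsilon$, the function $(1+\varepsilon/8)\varphi$ lies in the band used in Phase 3. This gives the first bound.

For the second, cut the pieces of $\varphi^*$ at the cell boundaries. We obtain at most $\mathrm{OPT}_v(\varepsilon)+K^*$ intervals, on each of which $\varphi^*$ is affine and $D_v$ is concave. In each of them, the set where $D_v\ge\frac{1+\varepsilon/2}{1+\varepsilon}\varphi^*$ is an interval, possibly empty. Cutting at its ends leaves at most three parts.

On every part, $\ell\le D_v\le(1+\varepsilon/2)\ell$ for an affine $\ell$, namely $\frac{1+\varepsilon/2}{1+\varepsilon}\varphi^*$ or $\frac1{1+\varepsilon}\varphi^*$. The chord of $D_v$ over the part lies between $\ell$ and $D_v$. These chords, multiplied by $1+\varepsilon/2$, form a continuous solution for accuracy $\varepsilon/2$. □

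This completes the proof of Theorem 3.1.

## 6. Lower Bounds

All networks in this section have delay slopes in $[-1/2,1/2]$ and satisfy Assumption 3.1 with $\Gamma=3/2$.

### 6.1. Required Space

**Proposition 6.1.** *Let $n\ge2$, $k\ge1$ and $\varepsilon\le1/32$. Suppose that either*

- *$\rho_0\ge1$ and $2\rho_0\le N_0\le\rho_0/(16\varepsilon)$, or*
- *$\rho_0=1$ and $16\varepsilon\le N_0\le1$.*

*There is a network with $n$ vertices, $n-1$ arcs, $K^*=k$, $N=\Theta(N_0)$ and $\rho=\Theta(\rho_0)$ in which $\mathrm{OPT}_v(\varepsilon)=\Omega(k\sqrt{N\rho/\varepsilon})$ for every $v\ne o$.*

*Proof.* Take a path starting at $o$ in which all arcs but the first have zero delay. One period of the first delay consists of $k$ copies of a concave hump, obtained by interpolating a function $\psi$ defined below.

Call an interval $[t_1,t_2]$ *forcing* if
$$\psi\Big(\frac{t_1+t_2}2\Big)>(1+\varepsilon)\,\frac{\psi(t_1)+\psi(t_2)}2 .$$
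We choose forcing intervals with disjoint interiors. We interpolate $\psi$ at their endpoints and midpoints, and at the endpoints and the peak of the hump. Every solution must then have a breakpoint inside each copy of each chosen interval.

CASE A: the first range. Put $\gamma=\rho_0/N_0\le1/2$. Let $\psi(t)=(1+t)^\gamma$ on $[0,e^{N_0}-1]$, followed by its mirror image. Put $b=2\sqrt{\varepsilon/\gamma}\le1/2$. All nonconstant even terms of the binomial series are negative, so
$$\tfrac12\big((1-b)^\gamma+(1+b)^\gamma\big)\le1-\tfrac12\gamma(1-\gamma)b^2\le1-\varepsilon .$$
An interval of the rising part over which $1+t$ grows by the factor $(1+b)/(1-b)\le e^{3b}$ is therefore forcing. There is room for $\lfloor N_0/(3b)\rfloor=\lfloor\frac16\sqrt{N_0\rho_0/\varepsilon}\rfloor\ge1$ such intervals.

CASE B: the second range. Let $\psi(t)=1+t(N_0-t)/(2N_0)$ on $[0,N_0]$. An interval of length $4\sqrt{\varepsilon N_0}$ has gap $2\varepsilon$, and it is forcing because $\psi\le9/8$. There is room for $\lfloor\frac14\sqrt{N_0/\varepsilon}\rfloor\ge1$ such intervals.

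In both cases $D_{\min}=1$, and the only concavity-spoiling breakpoints are the $k$ junctions between humps. The values of $N$ and $\rho$ follow from the length and the height of the hump. □

In these ranges $1+N=O(\sqrt{N\rho/\varepsilon})$. The running time in Theorem 3.1(b) is thus within a factor $O(\log(nK))$ of the time needed to read the input and write any explicit solution.

### 6.2. Algorithms Based on Probes

Call an algorithm *probe-based* if it knows the graph but learns the delays only through forward probes from $o$ and backward probes. A probe may report its labels, their one-sided slopes, and which arcs are tight.

**Proposition 6.2.** *For $\varepsilon\le1/32$, there is a family of networks with $O(1/\varepsilon)$ arcs, $K^*=2$ and $N,\rho=O(1)$ on which every deterministic probe-based algorithm for SOTDDA needs more than $1/(34\varepsilon)$ probes in the worst case.*

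*Proof.* Let $T=2$, and let $x(t)\in[0,1]$ be the distance from $t$ to the nearest even integer. The arcs $ou$ and $ou'$ have delays $1+x/2$ and $1+x/4$. For $0\le i\le\lfloor1/(34\varepsilon)\rfloor$, put $\theta_i=1/4+17\varepsilon i$. Add a vertex $v_i$ and arcs $uv_i$, $u'v_i$, $ov_i$ with the constant delays $0$, $\theta_i/4$, $1+\theta_i/2$. In this base network, $D_{v_i}=1+\min\{x,\theta_i\}/2$.

Variant $i$ lowers the delay of $u'v_i$ by $2\varepsilon$. This lowers $D_{v_i}(\theta_i)<2$ by $2\varepsilon$, so no output is correct for both the variant and the base network.

A forward probe at $t$ detects the change only if $|x(t)-\theta_i|\le8\varepsilon$, and these windows are disjoint. A backward probe detects it only if it starts at $v_i$. Each probe on the base network thus excludes at most one variant, and all variants must be excluded. □

On these networks, Theorem 3.1(b) gives the time of $O(\varepsilon^{-1/2})$ probes.

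### 6.3. The Cost per Cell

Theorem 3.1(c) pays at least $K^*P$ even when the output is small. A reduction in the style of [1] indicates that such a term cannot be dropped. In the Orthogonal Vectors problem, one is given two lists of $M$ nonzero vectors in $\{0,1\}^d$, and asks whether some vector of the first list is orthogonal to some vector of the second.

**Proposition 6.3.** *Let $W=\sum_v\mathrm{indeg}(v)\,\mathrm{OPT}_v(1/2)$ and $0<\gamma\le1$. If SOTDDA with $\varepsilon=1/2$ and $\Gamma=3/2$ can be solved in time $O((K+W)^{2-\gamma})$, then Orthogonal Vectors can be solved in time $O((Md)^{2-\gamma})$ in the same model of computation.*

*Proof.* Let the lists be $(a_l)_{0\le l<M}$ and $(b_i)_{0\le i<M}$, and put $T=4M$. For each coordinate $j$, create an arc $ou_j$. Its delay is 1 at multiples of 4, equals $2-a_l[j]$ at time $4l+2$, and is affine in between. Add a zero-delay arc $u_jv_i$ whenever $b_i[j]=1$. Then $K=O(Md)$.

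If no pair is orthogonal, every $D_{v_i}$ is identically 1, and $W=O(Md)$. If $a_l$ is orthogonal to $b_i$, then $D_{v_i}(4l+2)=2$.

Run the assumed algorithm for the time it is allowed in the first case. If it does not finish, an orthogonal pair exists. If it finishes, such a pair exists exactly when some $\overline D_{v_i}$ exceeds $3/2$. □

## References

[1] A. Abboud and V. Vassilevska Williams. Popular conjectures imply strong lower bounds for dynamic problems. In *Proc. FOCS*, 2014.

[2] G. V. Batz, R. Geisberger, P. Sanders, and C. Vetter. Minimum time-dependent travel times with contraction hierarchies. *ACM Journal of Experimental Algorithmics*, 18, 2013.

[3] F. Dehne, M. T. Omran, and J.-R. Sack. Shortest paths in time-dependent FIFO networks. *Algorithmica*, 62:416–435, 2012.

[4] S. E. Dreyfus. An appraisal of some shortest-path algorithms. *Operations Research*, 17(3):395–412, 1969.

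[5] L. Foschini, J. Hershberger, and S. Suri. On the complexity of time-dependent shortest paths. In *Proc. SODA*, pages 327–341, 2011.

[6] A. Górkiewicz and A. Karczmarz. On incremental approximate shortest paths in directed graphs. arXiv:2502.10348, 2025.

[7] H. Imai and M. Iri. An optimal algorithm for approximating a piecewise linear function. *Journal of Information Processing*, 9(3):159–162, 1987.

[8] S. Kontogiannis, D. Wagner, and C. Zaroliagis. Hierarchical time-dependent oracles. In *Proc. ISAAC*, 2016. arXiv:1502.05222.

[9] S. Kontogiannis and C. Zaroliagis. Approximation algorithms for time-dependent shortest paths. Technical Report eCOMPASS-TR-017, 2013.

[10] S. Kontogiannis and C. Zaroliagis. Distance oracles for time-dependent networks. *Algorithmica*, 74(4), 2016. arXiv:1309.4973.

[11] S. McCauley, B. Moseley, A. Niaparast, H. Niaparast, and S. Singh. Incremental approximate single-source shortest paths with predictions. arXiv:2502.08125, 2025.

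[12] M. Omran and J.-R. Sack. Improved approximation for time-dependent shortest paths. In *Proc. COCOON*, 2014.

[13] G. Rote. The convergence rate of the sandwich algorithm for approximating convex functions. *Computing*, 48:337–361, 1992.
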